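# Policy Improvement from Rollout Trajectories: A Short Proof of the Fern–Yoon–Givan Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the guarantee of Fern, Yoon, and Givan for approximate policy iteration in policy space. The guarantee says that, with high probability, every policy in a finite class that fits enough rollout trajectories is nearly as good as the exact policy improvement. The original argument first shows that the training set contains no errors and then compares distributions over trajectories. We replace both steps by a two-case induction on the Bellman equation, which applies directly to noisy trajectories. We obtain the theorem with all of its stated constants. In doing so we also close a gap in the original proof, one of whose intermediate propositions fails with those constants.

## 1. Introduction

Policy iteration is impractical when a Markov decision process (MDP) has too many states to list. One alternative is to simulate an improved policy by rollout (Tesauro & Galperin, 1996) and to fit a classifier to the simulated behavior. Fern, Yoon, and Givan (2006), hereafter FYG, developed this method for relational planning. Their main theorem, Proposition 3 of that paper, bounds the value lost in one such improvement step.

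The difficulty in the analysis is that rollout is a stochastic policy, while the learning argument of Khardon (1999), on which FYG build, needs a deterministic teacher. FYG therefore reduce to the deterministic case. They argue that rollout recovers the whole set of greedy actions at a state, and then that it does so at every state in the training set. On that event they treat the data as coming from the exact improvement. Finally, they compare two policies by splitting their finite-horizon values into sums over shared and unshared trajectories.

In this paper, we show that the reduction is unnecessary. To expose a poor policy, the teacher only needs to be right once, at the first state where that policy departs from the target. Any earlier mistake by the teacher also contradicts the poor policy, and so does no harm. Thus a teacher that is right with probability $q$ at each state loses just one factor of $q$, however long the trajectory. A few lines of induction prove this and bound the value loss at the same time. The proof needs no sums over trajectories, no finite-horizon value functions, and no error-free training set. The only result it cites is Hoeffding's inequality.

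Sections 2 and 3 fix the notation and the algorithm, and Section 4 derives the theorem from two propositions. Sections 5 and 6 cover earlier work and open questions. Appendix A proves the two propositions. Appendix B, which the proof does not use, gives a counterexample to the intermediate claim of FYG.

## 2. Problem Setup

We use the setting of FYG. An MDP $\langle S,A,T,R,I\rangle$ has a finite state set $S$, a finite ordered action set $A$, and a real reward function $R(s,a)$. A call to $T(s,a)$ samples a next state, and a call to $I$ samples an initial state. All calls use fresh randomness. The discount factor is $0<\gamma<1$. We write $V_{\max}=\max_{s,a}|R(s,a)|/(1-\gamma)$ and exclude the trivial case $V_{\max}=0$.

The value function and Q-function of a possibly stochastic policy $\pi$ satisfy

$$V^\pi(s)=E\big[R(s,\pi(s))+\gamma V^\pi(T(s,\pi(s)))\big],\qquad Q^\pi(s,a)=R(s,a)+\gamma E\big[V^\pi(T(s,a))\big]. \tag{1}$$

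Policies are compared by $\overline V(\pi)=E[V^\pi(I)]$. Every discounted return, whether truncated or not, lies in $[-V_{\max},V_{\max}]$. Truncating a return after $h$ steps changes it by at most $\gamma^hV_{\max}$.

**Policy Improvement.** For a base policy $\pi$, let $A^\pi(s)$ be the set of maximizers of $Q^\pi(s,\cdot)$. The exact improvement of $\pi$ is the deterministic policy $\mathcal{PI}^\pi(s)=\min A^\pi(s)$. The *Q-advantage* is at least $\Delta^*>0$ if

$$Q^\pi(s,a)-Q^\pi(s,b)\ge\Delta^*\quad\text{for all } s,\ a\in A^\pi(s),\ b\notin A^\pi(s).$$

**Trajectories.** A length $h$ trajectory $(s_0,a_0,\dots,a_{h-1},s_h)$ of a policy is obtained by drawing $s_0$ from $I$ and following the policy for $h$ steps. A deterministic policy $\sigma$ is *consistent* with the trajectory if $\sigma(s_i)=a_i$ for all $i<h$. Otherwise we say that the trajectory *rejects* $\sigma$.

## 3. Approximate Policy Improvement

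The procedure analyzed by FYG, their modified **Improved-Trajectories**, takes a base policy $\pi$, positive integers $n,w,h$, and a tolerance $\Delta$. It is followed by a learning step.

**Step 1: Generating Trajectories.** At a state $s$, run $w$ independent simulations for each action $a$. Each simulation takes $a$ and then follows $\pi$ for $h-1$ steps. Let $\hat Q(s,a)$ be the average of their discounted returns, and select the least action in

$$\hat A(\Delta,s)=\{a \mid \max_b\hat Q(s,b)-\hat Q(s,a)\le\Delta\}.$$

New simulations are run at every visit, so this rule is a stochastic policy, called the *rollout policy*. The training set consists of $n$ independent length $h$ trajectories of it.

**Step 2: Learning a Policy.** From a finite class $H$ of deterministic policies, return any member that is consistent with the whole training set.

## 4. Technical Analysis

We first bound the chance that a poor policy survives the trajectories of an arbitrary stochastic teacher. We then apply the bound with rollout as the teacher.

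### 4.1 Learning from Stochastic Policies

Our first proposition says that a policy is rejected at a rate proportional to the value it loses, apart from a horizon term.

**Proposition 1.** *Let $\pi'$ and $\sigma$ be deterministic policies, and let $\rho$ be a policy that selects $\pi'(s)$ with probability at least $q\ge0$ at every state $s$. A length $h$ trajectory of $\rho$ rejects $\sigma$ with probability at least*

$$q\left(\frac{\overline V(\pi')-\overline V(\sigma)}{2V_{\max}}-\gamma^h\right).$$

Appendix A contains the proof. Given $0<\epsilon<1$, call $\sigma$ *bad* if $\overline V(\sigma)<\overline V(\pi')-2V_{\max}(\epsilon+\gamma^h)$. Each trajectory of $\rho$ rejects a bad policy with probability at least $q\epsilon$. For $n$ independent trajectories, a union bound gives

$$\Pr[\text{some bad }\sigma\in H\text{ is never rejected}]\le|H|(1-q\epsilon)^n\le|H|e^{-nq\epsilon}. \tag{2}$$

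### 4.2 Rollout as the Teacher

It remains to find $q$ when $\rho$ is the rollout policy and $\pi'=\mathcal{PI}^\pi$. Only the least element of $\hat A(\Delta,s)$ matters, so a single one-sided comparison per competing action is enough.

**Proposition 2.** *Suppose the Q-advantage is at least $\Delta^*$, $\Delta=\Delta^*/2$, and $h>\log_\gamma\frac{\Delta^*}{8V_{\max}}$. At every state $s$, the probability that the rollout policy does not select $\mathcal{PI}^\pi(s)$ is at most*

$$|A|\exp\left(-w\Big(\frac{\Delta^*}{8V_{\max}}\Big)^2\right).$$

This is also proved in Appendix A. Now let $0<\delta<1$, and take $n>\epsilon^{-1}\ln(2|H|/\delta)$ and $w>(8V_{\max}/\Delta^*)^2\ln(2nh|A|/\delta)$. The error probability in Proposition 2 is then less than $\frac{\delta}{2nh}<\frac1{2n}$. We may therefore put $q=1-\frac1{2n}$ in (2), whose right side becomes

$$e^{\epsilon/2}\,|H|e^{-n\epsilon}<e^{1/2}\cdot\frac\delta2<\delta.$$

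This proves the theorem of FYG, which we now state.

**Proposition 3.** *Let $H$ be a finite class of deterministic policies and let $\epsilon,\delta\in(0,1)$. Suppose the MDP has Q-advantage at least $\Delta^*$ for the base policy $\pi$. Generate a training set as in Section 3, with*

$$n>\frac1\epsilon\ln\frac{2|H|}{\delta},\qquad \Delta=\frac{\Delta^*}{2},\qquad h>\log_\gamma\frac{\Delta^*}{8V_{\max}},\qquad w>\Big(\frac{8V_{\max}}{\Delta^*}\Big)^2\ln\frac{2nh|A|}{\delta}.$$

*Then, with probability at least $1-\delta$, all $\sigma\in H$ that are consistent with the training set satisfy*

$$\overline V(\sigma)\ge\overline V(\mathcal{PI}^\pi)-2V_{\max}(\epsilon+\gamma^h).$$

The proof gives slightly more than FYG state. It uses only $w>(8V_{\max}/\Delta^*)^2\ln(2n|A|)$, and it does not use their hypothesis that $\mathcal{PI}^\pi\in H$.

The purpose of that hypothesis is to give the learner a consistent policy to return. This is not part of the theorem's conclusion, but under the stated parameters it can be added with no loss of confidence. Let $C$ be the event that $\pi'=\mathcal{PI}^\pi$ is consistent with the training set. By Proposition 2, $C$ fails with probability less than $nh\cdot\frac{\delta}{2nh}=\delta/2$. Each training set in $C$ is at most as probable under rollout as under $\pi'$, since the transition probabilities agree and the action probabilities are at most one. So (2), with teacher $\pi'$ and $q=1$, bounds by $\delta/2$ the probability that $C$ holds and a bad policy survives. Hence $C$ and the conclusion of Proposition 3 hold together with probability at least $1-\delta$.

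## 5. Related Work

The algorithm and Proposition 3 are due to FYG, and theirs is the only earlier argument we know for that statement. We retain from it the use of concentration for rollout and the union bound over $H$. The latter is the Occam argument of Blumer, Ehrenfeucht, Haussler, and Warmuth (1987), which Khardon (1999) carried over to policies. Later analyses of classification-based policy iteration use other sampling schemes and assumptions, and prove different bounds (Dimitrakakis & Lagoudakis, 2008; Farahmand, Precup, Barreto, & Ghavamzadeh, 2014; Lazaric, Ghavamzadeh, & Munos, 2016).

The case $q=1$ of our Proposition 1 is known. FYG, following Khardon, prove it by summing over trajectories. Judah, Fern, and Dietterich (2012, Lemma 1) prove a finite-horizon version in the same way, and Foster, Block, and Misra (2024) obtain related bounds through the Hellinger distance. Reasoning about the first deviation from an expert is a familiar device in imitation learning; see, for example, Lee, Gil, and Kang (2026, Section 4). Comparing policies through their Bellman equations is also standard (e.g., Kakade & Langford, 2002). Our contribution is the induction for general $q$, which removes the reduction to a deterministic teacher.

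Sriraman, Liu, Hsu, and Block (2026) study imitation of a noisy expert. They compare clean and noisy trajectory distributions by backward induction, losing a factor exponential in the horizon. They show that such a loss is unavoidable offline but can be avoided with interaction. This does not conflict with Proposition 1, which concerns only the rejection of poor policies. A very noisy teacher may reject the good ones too.

Finally, applying concentration to a difference of two sample means, as we do for Proposition 2, goes back to Hoeffding (1963). It is routine in best-arm identification (e.g., Bubeck, Munos, & Stoltz, 2009), and Laidlaw, Russell, and Dragan (2023) use it for rollout estimates. Here it shortens the treatment of ties and yields exactly the constant stated by FYG.

## 6. Summary and Future Work

We proved the FYG bound using one induction, one application of Hoeffding's inequality, and union bounds over actions and policies. The simplification comes from asking how often a bad policy is rejected, which does not require the training data to be correct.

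Inequality (2) remains useful for constant $q$, which rollout achieves with a sampling width independent of $n$, $h$, and $\delta$. At that width, however, there may be no consistent policy. It would be interesting to find an equally short analysis for a learner that tolerates errors, such as the cost-sensitive learner in the experiments of FYG.

## Appendix A. Omitted Proofs

**Proposition 1.** *Let $\pi'$ and $\sigma$ be deterministic policies, and let $\rho$ be a policy that selects $\pi'(s)$ with probability at least $q\ge0$ at every state $s$. A length $h$ trajectory of $\rho$ rejects $\sigma$ with probability at least $q\big(\frac{\overline V(\pi')-\overline V(\sigma)}{2V_{\max}}-\gamma^h\big)$.*

**Proof:** Let $d(s)=(V^{\pi'}(s)-V^\sigma(s))/(2V_{\max})\le1$, and let $r_k(s)$ be the probability that $k$ steps of $\rho$ from $s$ reject $\sigma$. We show by induction on $k$ that, for all $s$,

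$$r_k(s)\ge q\,(d(s)-\gamma^k).$$

For $k=0$ the right side is at most zero. Let $k\ge1$.

If $\sigma(s)\ne\pi'(s)$, the first action already rejects $\sigma$ with probability at least $q$, which is enough.

If $\sigma(s)=\pi'(s)=a$, write $s'=T(s,a)$. The immediate rewards in (1) cancel, so $d(s)=\gamma E[d(s')]$. The teacher either rejects $\sigma$ at once, or takes $a$ and continues from $s'$. Hence

$$r_k(s)\ \ge\ E[r_{k-1}(s')]\ \ge\ \gamma E[r_{k-1}(s')]\ \ge\ q\,\big(\gamma E[d(s')]-\gamma^k\big)\ =\ q\,(d(s)-\gamma^k).$$

To finish, take $k=h$ and average over the initial state. $\square$

**Proposition 2.** *Suppose the Q-advantage is at least $\Delta^*$, $\Delta=\Delta^*/2$, and $h>\log_\gamma\frac{\Delta^*}{8V_{\max}}$. At every state $s$, the probability that the rollout policy does not select $\mathcal{PI}^\pi(s)$ is at most $|A|\exp\big(-w(\frac{\Delta^*}{8V_{\max}})^2\big)$.*

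**Proof:** We use Theorem 2 of Hoeffding (1963): if $X$ is a sum of $N$ independent variables with values in $[-c,c]$, then $\Pr[X\le E[X]-t]\le\exp(-t^2/(2Nc^2))$ for $t>0$.

Let $a=\mathcal{PI}^\pi(s)$. For $b\ne a$, put $G_b=Q^\pi(s,a)-Q^\pi(s,b)$ and $\hat G_b=\hat Q(s,a)-\hat Q(s,b)$. Then $\hat G_b$ is a sum of $2w$ independent terms of absolute value at most $V_{\max}/w$. Its mean is at least $G_b-2\gamma^hV_{\max}>G_b-\Delta/2$. Taking $t=\Delta/2=\Delta^*/4$ gives

$$\Pr[\hat G_b\le G_b-\Delta]\le\exp\left(-w\Big(\frac{\Delta^*}{8V_{\max}}\Big)^2\right).$$

Suppose that none of these $|A|-1$ events occurs. Every $b\ne a$ has $G_b\ge0$, so $\hat G_b>-\Delta$, and thus $a\in\hat A(\Delta,s)$. Every $b<a$ has $G_b\ge\Delta^*=2\Delta$, so $\hat G_b>\Delta$, and thus $b\notin\hat A(\Delta,s)$. Therefore rollout selects $a$. $\square$

## Appendix B. Recovering All Greedy Actions

Proposition 2 of FYG asserts that $\hat A(\Delta,s)=A^\pi(s)$ with probability at least $1-\delta'$. It assumes the hypotheses of our Proposition 2, together with $w>(8V_{\max}/\Delta^*)^2\ln(|A|/\delta')$. The Chernoff bound quoted in its proof is too strong by a factor of two in the exponent, and it omits the factor for two tails. Enlarging $w$ by a constant factor would repair the proof, but would weaken the theorem. The following example shows that the assertion itself fails with the stated constant.

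Choose $h$ so that $\gamma=0.09^{1/h}\ge0.99$, and let $u=0.9(1-\gamma)/(\gamma-0.09)\le1-\gamma$. A state $s$ with reward zero leads into four deterministic chains, indexed by $x,y\in\{-1,1\}$, in which actions have no effect. Chain $(x,y)$ pays $xu$ at times $1,\dots,h-1$ and then stays in an absorbing state that pays $y(1-\gamma)$. Thus $V_{\max}=1$, the $h$-step return from $s$ is $0.9x$, and the full return is $0.9x+0.09y$.

There are $m$ actions of each type $y$. At $s$, an action of type $y$ enters chain $(-y,y)$ with probability $0.55$ and chain $(y,y)$ otherwise. Every action has Q-value zero at $s$, so $A^\pi(s)=A$. To make the Q-advantage well defined, add one more state with reward zero, from which the first action leads to a positive absorbing state and the others lead to a negative one. The Q-advantage is then $2\gamma$.

Take $\Delta^*=0.8$, $\Delta=0.4$, $\delta'=1/2$, and $m=\lceil e^{0.009w}\rceil$. We have $\gamma^h<0.1$, and $w>100\ln(4m)$ for large $w$, so all the hypotheses hold.

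An action of type $-1$ has $\hat Q>0.2$ exactly when a $\mathrm{Binomial}(w,0.55)$ variable exceeds $11w/18$. By Cramér's theorem (Dembo & Zeitouni, 1998, Theorem 2.2.3), this has probability $e^{-(K+o(1))w}$ as $w\to\infty$, where

$$K=\tfrac{11}{18}\ln\tfrac{10}{9}+\tfrac7{18}\ln\tfrac{70}{81}<0.008.$$

The $m\ge e^{0.009w}$ estimates of this type are independent, so with probability tending to one, some estimate exceeds $0.2$. By symmetry, with probability tending to one, some action of type $1$ has an estimate below $-0.2$. When both occur, the latter action lies outside $\hat A(0.4,s)$. Hence $\Pr[\hat A(\Delta,s)=A^\pi(s)]\to0$, although the asserted lower bound is $1/2$.
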